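\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ds}[1]{d^{#1}_{\mathrm{DS}}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\Span}{span}

\title{The Exact One-Inclusion Density of Multiclass and List Learning}
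\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pabbaraju (2026) proved that the one-inclusion density of a hypothesis class, for lists of size $\ell$, is at most its $\ell$-DS dimension. We replace this inequality with an exact answer. Given bounds on the DS dimensions at any collection of list sizes, we determine the largest possible density for every sample size and every list size. One class, made of vector parking functions, attains all of these maxima. The maximum is strictly below the earlier bound for every finite label space and positive dimension, and it can be smaller by a factor of $\ell$ at all sample sizes.

The proof shows that a form of algebraic shifting turns any finite class into a downward-closed class of the same size, without raising any DS dimension or lowering any density. Ordinary shifting is known to fail at this. We deduce the exact worst-case transductive error, a learner that adapts to a nested family of classes at no cost, a sharper Sauer lemma, and the worst-case sample complexity of list learning for every sequence of DS dimensions.
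\end{abstract}

\section{Introduction}
\label{sec:intro}

How accurately can one label be predicted from the labels of $n-1$ other points? When the labels come from a hypothesis class $\mcH\subseteq\mcY^\mcX$, the best achievable error on a randomly held-out point is $\mu_\mcH(n)/n$, where $\mu_\mcH$ is the \emph{maximum density function} of the one-inclusion graph \cite{HLW94,DS14,ADD24}.\footnote{Formal definitions are collected in Section~\ref{sec:prelim}.} Bounds on the density also give high-probability guarantees in the PAC model \cite{ACSZ23}.

For two labels, the largest possible density is known exactly. Haussler, Littlestone and Warmuth \cite{HLW94} bounded it by the VC dimension $d$. Kuzmin and Warmuth \cite{KW07} conjectured, and Rubinstein, Bartlett and Rubinstein \cite{RBR09} proved, that
\begin{align}
\label{eq:binary}
\mu_\mcH(n)\le \frac{\sum_{j\le d} j\binom nj}{\sum_{j\le d}\binom nj},
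\end{align}
with equality for the Hamming ball of radius $d$. Their proof starts with \emph{shifting} \cite{Hau95}, which makes a binary class downward-closed without raising its dimension or lowering its density.

With more labels, learnability is characterized by the DS dimension \cite{DS14,BCD22}. If the learner may output a list of $\ell$ labels, it is characterized by the $\ell$-DS dimension $\ds{\ell}$ \cite{CP23}. Shifting can raise the DS dimension \cite[Example 19]{BCD22}, and even a linear bound on the density, conjectured in \cite{DS14}, stayed open for over a decade. Hanneke, Meng, Moran and Shaeiri \cite{HMMS26} then proved a sharp Sauer lemma by the polynomial method. Pabbaraju \cite{Pab26} used their spanning set of monomials to settle the conjecture, in the form
\begin{align}
\label{eq:pab}
\mu^\ell_\mcH(n)\le \ds{\ell}\qquad\text{for all }\ell,n\ge1.
\end{align}
This gives sample complexity $O((\ds{\ell}+\log(1/\delta))/\eps)$. Later work has treated optimistic rates \cite{LHJG26}, agnostic transduction \cite{Dew26} and bandit feedback \cite{ZYW26}. To our knowledge, \eqref{eq:pab} itself has not been sharpened.

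The constant in \eqref{eq:pab} is optimal, but the examples in \cite{Pab26} approach it only as the number of labels tends to infinity. The bound also ignores the dimensions at list sizes other than $\ell$. This leaves the multiclass counterpart of \eqref{eq:binary} open.

\begin{question}
Given the DS dimensions of a class, exactly how large can $\mu^\ell_\mcH(n)$ be, and which class attains the maximum?
\end{question}

\subsection{Results}
\label{sec:results}

A \emph{profile} is a non-increasing sequence $\bd=(d_1,d_2,\dots)$ with entries in $\{0,1,\dots\}\cup\{\infty\}$. The profile of a class is $(\ds1,\ds2,\dots)$, and we compare profiles entrywise. An infinite entry imposes no restriction, while $d_k=0$ says that every point receives at most $k$ labels.

For a word $\alpha$ of non-negative integers, let $s_j(\alpha)=|\{i:\alpha_i\ge j\}|$. Write $[k]_0=\{0,\dots,k-1\}$, and define
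\begin{align}
P_{n,k}(\bd)&=\{\alpha\in[k]_0^n: s_j(\alpha)\le d_j\text{ for all }j\ge1\},\nonumber\\
\rho^\ell_\bd(n)&=\lim_{k\to\infty}\frac{1}{|P_{n,k}(\bd)|}\sum_{\alpha\in P_{n,k}(\bd)}s_\ell(\alpha).\label{eq:rho}
\end{align}
Such words are known as vector parking functions \cite{Yan15}. We will see that the average in \eqref{eq:rho} is non-decreasing in $k$. It is constant from the first $k$ with $d_k=0$ onward. Let $\mcP_\bd$ be the class of finitely supported functions $h:\N\to\{0,1,\dots\}$ with $s_j(h)\le d_j$ for all $j\ge1$.

\begin{restatable}[Exact Maximum Density]{theorem}{ThmMain}
\label{thm:main}
Let $\mcH\subseteq\mcY^\mcX$ have profile at most $\bd$. For all integers $\ell,n\ge1$,
\[
\mu^\ell_\mcH(n)\le\rho^\ell_\bd(n).
\]
The class $\mcP_\bd$ has profile $\bd$, and attains equality for every $\ell$ and $n$.
\end{restatable}

Every term averaged in \eqref{eq:rho} is at most $d_\ell$, so Theorem~\ref{thm:main} implies \eqref{eq:pab}. The zero word contributes $0$, so the improvement is strict whenever the label space is finite and $d_\ell\ge1$. With two labels, the theorem is \eqref{eq:binary}. Table~\ref{tab:values} lists further cases. In its second row with $\ell=k-1$, the density is below $d/\ell$ for all $n$, although the $\ell$-DS dimension may equal $d$. On the other hand, if only $\ds\ell=d$ is known and the labels are unbounded, then $\rho^\ell_\bd(n)=\min(n,d)$, in agreement with \cite{Pab26}.

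\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Assumption on the class & Bound in \cite{Pab26} & \textbf{Exact maximum} (Theorem~\ref{thm:main})\\
\hline
$k$ labels, $\ds\ell\le d$ & $d$ & $\beta_d(n,1-\ell/k)$\\
\hline
$k$ labels, $\ds1\le d$ & $d$ & $\frac{k-\ell}{k-1}\,\beta_d(n,1-1/k)$\\
\hline
$\ds j\le\max(\ell+1-j,0)$ for all $j$ & $1$ & tends to $(1+1/\ell)^{1-\ell}$ as $n\to\infty$\\
\hline
\end{tabular}
\caption{The largest value of $\mu^\ell_\mcH(n)$, for $\ell<k$. Here $\beta_d(n,p)=\E[B\mid B\le d]$ with $B\sim\mathrm{Bin}(n,p)$. The entries are derived in Remark~\ref{rem:table}.}
\label{tab:values}
\end{table}

\paragraph{Shifting.} The main step is to recover for the DS dimension what shifting provides for the VC dimension. A set $D\subseteq[k]_0^n$ is \emph{downward-closed} if lowering any letter of a word in $D$ gives another word in $D$.

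\begin{restatable}[Shifting for the DS Dimension]{theorem}{ThmShift}
\label{thm:shift}
For all $n,k\ge1$, there is a map $W\mapsto\Delta(W)$ on the non-empty subsets of $[k]_0^n$ with the following properties.
\begin{enumerate}
\item[(i)] $|\Delta(W)|=|W|$, and $U\subseteq W$ implies $\Delta(U)\subseteq\Delta(W)$.
\item[(ii)] $\Delta(W)$ is downward-closed.
\item[(iii)] For every $\ell\ge1$, each set that is $\ell$-DS shattered by $\Delta(W)$ is $\ell$-DS shattered by $W$.
\item[(iv)] For every $\ell\ge1$, $\dens^\ell(W)\le\dens^\ell(\Delta(W))$.
\end{enumerate}
\end{restatable}

The map itself is not new. It is an instance of the colored algebraic shifting of Babson and Novik \cite{BN06}, a variant of Kalai's algebraic shifting \cite{Kal02}, and (i) and (ii) are standard in that theory. Our contribution is that one ordering of the monomials gives (iii) and (iv) for all $\ell$ together. The closest precedent we know is due to Kalai, Nevo and Novik \cite[Lemmas 2.3 and 3.7]{KNN16}, whose results on bipartite graphs essentially give (iii) for $n=2$. Our proofs of (iii) and (iv) adapt the peeling argument of \cite{HMMS26} and the dimension count of \cite{Pab26}, respectively.

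\paragraph{Transductive Learning.} Theorem~\ref{thm:main} identifies a hardest learning problem for each profile.

\begin{corollary}[Exact Transductive Error]
\label{cor:trans}
Every class with profile at most $\bd$ has a randomized $\ell$-list learner whose transductive error on $n$ points is at most $\rho^\ell_\bd(n)/n$. For $\mcP_\bd$, no learner does better. From $m$ i.i.d.\ realizable examples, the same learner has expected error at most $\rho^\ell_\bd(m+1)/(m+1)$.
\end{corollary}

For finite label spaces, $\mcP_\bd$ is also hardest for every loss that increases with the rank given to the true label (Remark~\ref{rem:rank}).

\paragraph{Adapting to the Target.} The monotonicity of $\Delta$ strengthens \eqref{eq:pab} in a second way, which also matters when the labels are unbounded. For $h\in\mcH$, let $\ds\ell(h;\mcH)$ be the supremum of the lengths of the sequences $S$ such that $h|_S$ belongs to a family witnessing that $\mcH$ $\ell$-DS shatters $S$. The $\ell$-DS dimension is the supremum of these numbers over $h$. We show that their average already bounds the density.

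\begin{restatable}[Target-dependent Bounds]{theorem}{ThmAdapt}
\label{thm:adapt}
Fix $\ell\ge1$.
\begin{enumerate}
\item[(1)] Every finite non-empty $W\subseteq\mcY^n$ satisfies $\dens^\ell(W)\le\frac1{|W|}\sum_{w\in W}\ds\ell(w;W)$.
\item[(2)] Let $\mcH_0\subseteq\mcH_1\subseteq\cdots$ be classes of finite $\ell$-DS dimension. There is one deterministic $\ell$-list learner that, for every $j$ and every distribution realizable by $\mcH_j$, has expected error at most $\ds\ell(\mcH_j)/(m+1)$ from $m$ examples.
\end{enumerate}
\end{restatable}

The guarantee in (2) is exactly the one that \eqref{eq:pab} gives to a learner that is told $j$.

\paragraph{List Learning.} The sample complexity lower bound in \cite{Pab26} assumes that $\ds{2\ell-1}\ge\ds\ell$. The lower bound that holds without this assumption is smaller by a factor of $\ell$ \cite{HMZ24}. We determine the worst case for every profile. Call a real sequence $(c_j)_{j\ge1}$ \emph{admissible} if it is convex and non-increasing, and $0\le c_j\le d_j$ for all $j$. Define the convex minorant
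\[
\check d_\ell=\sup\{c_\ell: c\text{ is admissible}\}.
\]
The sequence $c_j=d_\ell\max(\ell+1-j,0)/\ell$ shows that $d_\ell/\ell\le\check d_\ell\le d_\ell$ when $d_\ell$ is finite.

\begin{restatable}[Sample Complexity for Every Profile]{theorem}{ThmPAC}
\label{thm:pac}
Suppose that $1\le d_\ell<\infty$, $0<\eps\le\frac1{8(\ell+1)}$ and $0<\delta\le\frac1{2(\ell+1)^2}$. The largest realizable sample complexity of $\ell$-list learning, over classes with profile $\bd$, is
\[
\Theta\left(\frac{\check d_\ell+\log(1/\delta)}{\eps}\right).
\]
The implied constants are absolute, and the lower bound holds for $\mcP_\bd$.
\end{restatable}

The upper bound here needs only \eqref{eq:pab} and a convexity observation. Convexity does not give the exact values in Theorem~\ref{thm:main}. For example, the profile in the last row of Table~\ref{tab:values} is already convex, and yet the limiting density is close to $1/e$ for large $\ell$.

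\paragraph{A Sharper Sauer Lemma.} Finally, the case $\ell=1$ of Theorem~\ref{thm:main} controls how fast a class grows.

\begin{corollary}[Growth Comparison]
\label{cor:sauer}
Let $W\subseteq[k]_0^n$ be non-empty, with profile at most $\bd$. Let $a_m$ be the average of $\bigl|W|_T\bigr|$ over the sets $T\subseteq[n]$ of size $m$. Then $a_m/|P_{m,k}(\bd)|$ is non-increasing in $m$. In particular,
\[
|W|\le|P_{n,k}(\bd)|,
\]
and if equality holds for $W$, then the corresponding equality holds for all of its projections.
\end{corollary}

When only $d_\ell=d$ is specified, the displayed bound is $\sum_{j\le d}\binom nj(k-\ell)^j\ell^{n-j}$, which is the main theorem of \cite{HMMS26}. The last assertion bears on their question about the structure of classes that meet the bound.

\section{Proof Sketches}
\label{sec:sketch}

\subsection{The Exact Density}

Consider $W=\{00,10,11,21,22\}$, which has DS dimension $1$. Ordinary shifting picks a direction and moves the labels on every edge in that direction down as far as possible. For this class, either direction creates a $2\times2$ square, and the dimension becomes $2$. A good replacement nevertheless exists, namely $\{00,10,20,01,02\}$. We find such replacements by linear algebra.

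To each word $\alpha$ we attach a product function $g_\alpha(w)=\prod_i g_{i,\alpha_i}(w_i)$. We select a basis of these for the functions on $W$, and let $\Delta(W)$ be the set of selected words. The argument of \cite{Pab26} uses $g_{i,a}(y)=y^a$ and any basis inside the spanning set of \cite{HMMS26}. Such a basis depends on $\ell$, and need not be downward-closed. We make two changes.

First, the values $g_{i,a}(y)$ are independent indeterminates. Exchanging $g_{i,a}$ with $g_{i,a+1}$ then takes linear relations to linear relations, which makes a greedy basis downward-closed. Second, the greedy order values one small letter above any number of larger ones. If $T$ is not $\ell$-DS shattered, a product whose letters on $T$ are all at least $\ell$ can be rewritten using products that have some letter below $\ell$ on $T$. The other letters on $T$ may grow, but the new products still come earlier in the order. This works for every $\ell$, and places $\Delta(W)$ inside $P_{n,k}(\bd)$.

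It remains to compare $P_{n,k}(\bd)$ with its downward-closed subsets. The density of such a subset is the average of $s_\ell$ over it. The vectors $(s_j(\alpha))_j$ form a distributive lattice on which the multinomial weights are log-supermodular. The FKG inequality then shows that passing to a downward-closed subset cannot increase the average.

\subsection{Learning}

A standard flow argument converts density bounds into learners, and it allows a different mistake budget for each hypothesis. Nested classes have nested shifts, so the simple hypotheses account for equally many words with small $s_\ell$. This gives Theorem~\ref{thm:adapt}.

For the lower bound in Theorem~\ref{thm:pac}, we take a line that lies below the profile and has height $\Omega(\check d_\ell)$ at $\ell$. A martingale argument shows that $\mcP_\bd$ contains half of a cube whose size is determined by this line. We then use the difficulty of guessing independent uniform labels.

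\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$. The label space may be infinite. For $S\in\mcX^n$, the set $\mcH|_S\subseteq\mcY^n$ is the restriction of $\mcH$ to $S$. For a word $w$, the word $w_{-i}$ omits coordinate $i$.

\begin{definition}[One-inclusion graph and density]
An \emph{edge} of $W\subseteq\mcY^n$ in direction $i$ is a maximal non-empty set of words of $W$ that have the same $w_{-i}$. Edges in different directions are regarded as distinct, so every word lies in $n$ edges. For finite non-empty $W$, let
\[
\dens^\ell(W)=\frac1{|W|}\sum_e(|e|-\ell)_+.
\]
The \emph{maximum density function} $\mu^\ell_\mcH(n)$ is the supremum of $\dens^\ell(W)$ over all $S\in\mcX^n$ and all finite non-empty $W\subseteq\mcH|_S$. We write $\mu_\mcH$ for $\mu^1_\mcH$.
\end{definition}

\begin{definition}[$\ell$-DS dimension \cite{DS14,CP23}]
A class $\mcH$ \emph{$\ell$-DS shatters} $S$ if $\mcH|_S$ contains a finite non-empty family, called a \emph{witness}, all of whose edges have size at least $\ell+1$. The supremum of the lengths of such $S$ is $\ds\ell(\mcH)$.
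\end{definition}

We view $W\subseteq\mcY^n$ as a class on the domain $[n]$. A shattered sequence has no repeated points, so taking subclasses and restrictions cannot increase the profile.

An \emph{$\ell$-list learner} maps a labeled sample and a test point to at most $\ell$ labels, and errs if the true label is missing. Its \emph{transductive error} on $n$ points is the supremum, over $S\in\mcX^n$ and $h\in\mcH$, of its probability of erring at a uniformly random position of $S$ when trained on the other positions. A distribution is \emph{realizable} by $\mcH$ if the infimum of the errors of the members of $\mcH$ is zero. A finite sample from it is almost surely consistent with $\mcH$. The \emph{sample complexity} is the number of i.i.d.\ examples needed to guarantee error at most $\eps$ with probability at least $1-\delta$ on every realizable distribution. As is customary, we set measurability questions aside.

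For downward-closed sets, both density and shattering are simple.

\begin{lemma}
\label{lem:down}
Let $D\subseteq[k]_0^n$ be non-empty and downward-closed. Then $\dens^\ell(D)=\frac1{|D|}\sum_{\alpha\in D}s_\ell(\alpha)$. Moreover, $D$ $\ell$-DS shatters $T\subseteq[n]$ if and only if some $\alpha\in D$ has $\alpha_i\ge\ell$ for all $i\in T$.
\end{lemma}
\begin{proof}
An edge $e$ in direction $i$ carries the labels $0,\dots,|e|-1$. Thus exactly $(|e|-\ell)_+$ of its words have $\alpha_i\ge\ell$, and summing over the edges gives the first statement.

If some $\alpha\in D$ has $\alpha_i\ge\ell$ on $T$, then $D|_T$ contains the witness $\{0,\dots,\ell\}^T$. Conversely, take a word with the largest sum of letters in a witness. Each of its letters is the largest of at least $\ell+1$ distinct non-negative integers, and so is at least $\ell$.
\end{proof}

We will use the following correlation inequality.

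\begin{lemma}[FKG inequality \cite{FKG71}]
\label{lem:fkg}
Let $\mcL$ be a finite distributive lattice, and let $N:\mcL\to(0,\infty)$ satisfy $N(s\vee t)N(s\wedge t)\ge N(s)N(t)$ for all $s,t$. If $f$ is non-increasing and $g$ is non-decreasing on $\mcL$, then
\[
\Bigl(\sum_s N(s)f(s)g(s)\Bigr)\Bigl(\sum_sN(s)\Bigr)\le\Bigl(\sum_sN(s)f(s)\Bigr)\Bigl(\sum_sN(s)g(s)\Bigr).
\]
\end{lemma}

\section{Main Structural Results}
\label{sec:main}

\subsection{Algebraic Shifting}

\ThmShift*
\begin{proof}
Let $\F$ be the field of rational functions over $\mathbb Q$ in the indeterminates $z_{i,a,y}$, where $i\in[n]$ and $a,y\in[k]_0$. Define $g_{i,a}:[k]_0\to\F$ by $g_{i,a}(y)=z_{i,a,y}$. For $T\subseteq[n]$ and $\gamma\in[k]_0^T$, define
\[
g_\gamma(v)=\prod_{i\in T}g_{i,\gamma_i}(v_i)\qquad(v\in[k]_0^T).
\]
For each $i$, every square submatrix of $(z_{i,a,y})_{a,y}$ is invertible, because its entries are distinct indeterminates. This has two consequences.
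\begin{enumerate}
\item[(F1)] The functions $g_\gamma$ with $\gamma\in[k]_0^T$ form a basis of the space of all functions $[k]_0^T\to\F$.
\item[(F2)] If $\ell\le k$, then a combination of $g_{i,0},\dots,g_{i,\ell-1}$ can take any prescribed values on any set of at most $\ell$ labels.
\end{enumerate}
Give each word $\alpha\in[k]_0^n$ the weight
\[
\omega(\alpha)=\sum_{i=1}^n2^{-(n\alpha_i+i)}.
\]
The map $(a,i)\mapsto na+i$ is injective, so distinct words have distinct weights. Set
\begin{align}
\label{eq:delta}
\Delta(W)=\bigl\{\alpha\in[k]_0^n:\ g_\alpha|_W\notin\Span_\F\{g_\beta|_W:\omega(\beta)>\omega(\alpha)\}\bigr\}.
\end{align}

\paragraph{Property (i).} By (F1), the restrictions $g_\alpha|_W$ span $\F^W$. Definition \eqref{eq:delta} extracts a basis from them greedily, in order of decreasing weight. Hence $|\Delta(W)|=|W|$. A linear relation that holds on $W$ also holds on $U\subseteq W$, so $\alpha\notin\Delta(W)$ implies $\alpha\notin\Delta(U)$.

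\paragraph{Property (ii).} Suppose that $\alpha\notin\Delta(W)$ and $\alpha_i=a\le k-2$. Let $\tau$ act on words by exchanging the letters $a$ and $a+1$ in coordinate $i$. It suffices to prove that $\tau\alpha\notin\Delta(W)$. There are coefficients $c_\beta\in\F$ such that
\[
g_\alpha(w)=\sum_{\beta:\,\omega(\beta)>\omega(\alpha)}c_\beta\,g_\beta(w)\qquad\text{for all }w\in W.
\]
Apply the automorphism $\varphi$ of $\F$ that exchanges $z_{i,a,y}$ with $z_{i,a+1,y}$ for every $y$. Since $\varphi(g_\beta(w))=g_{\tau\beta}(w)$, we get
\[
g_{\tau\alpha}(w)=\sum_{\beta:\,\omega(\beta)>\omega(\alpha)}\varphi(c_\beta)\,g_{\tau\beta}(w)\qquad\text{for all }w\in W.
\]
Let $\eta=2^{-(na+i)}-2^{-(n(a+1)+i)}>0$. The map $\tau$ changes each weight by $-\eta$, $0$ or $\eta$, and it changes the weight of $\alpha$ by $-\eta$. Every $\beta$ in the sum therefore satisfies
\[
\omega(\tau\beta)\ge\omega(\beta)-\eta>\omega(\alpha)-\eta=\omega(\tau\alpha),
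\]
and so $\tau\alpha\notin\Delta(W)$.

\paragraph{Property (iii).} Let $T$ be a non-empty set that is not $\ell$-DS shattered by $W$, and let $\alpha\in[k]_0^n$ have $\alpha_i\ge\ell$ for all $i\in T$. In particular, $\ell<k$. By Lemma~\ref{lem:down}, it suffices to show that $\alpha\notin\Delta(W)$. Let
\[
L=\Span_\F\{g_\gamma:\gamma\in[k]_0^T,\ \gamma_i<\ell\text{ for some }i\in T\}.
\]

\begin{claim}
\label{claim:peel}
For every $U\subseteq W|_T$, each function $U\to\F$ is the restriction of a member of $L$.
\end{claim}
\begin{proof}
We induct on $|U|$, the empty case being trivial. A non-empty $U$ is not a witness, so it has an edge $e$ with $|e|\le\ell$, say in direction $i$. Pick $u\in e$. By (F2), some $p\in\Span\{g_{i,0},\dots,g_{i,\ell-1}\}$ equals $1$ at $u_i$ and vanishes at the other labels on $e$. Define
\[
\psi(v)=\mathbf 1[v_{-i}=u_{-i}]\cdot p(v_i).
\]
Expanding the indicator by (F1) on $T\setminus\{i\}$ shows that $\psi\in L$. On $U$, the function $\psi$ is the indicator of $u$. Given a function on $U$, we match it on $U\setminus\{u\}$ by induction, and then add a multiple of $\psi$ to correct the value at $u$.
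\end{proof}

Apply the claim to the function $g_{\alpha|_T}$ on $W|_T$, and multiply by $\prod_{i\notin T}g_{i,\alpha_i}(w_i)$. This writes $g_\alpha|_W$ as a combination of functions $g_\beta|_W$, where each $\beta$ agrees with $\alpha$ outside $T$ and has $\beta_j\le\ell-1$ for some $j\in T$. For such a $\beta$,
\[
\sum_{i\in T}2^{-(n\beta_i+i)}\ \ge\ 2^{-(n(\ell-1)+j)}\ \ge\ 2^{-n\ell}\ >\ \sum_{i\in T}2^{-(n\ell+i)}\ \ge\ \sum_{i\in T}2^{-(n\alpha_i+i)}.
\]
Thus $\omega(\beta)>\omega(\alpha)$, and $\alpha\notin\Delta(W)$.

\paragraph{Property (iv).} Both densities vanish if $\ell\ge k$, so let $\ell<k$. Fix $i$, and let $E_i$ be the set of edges of $W$ in direction $i$. These edges partition $W$. Let $V_i\subseteq\F^W$ consist of the functions whose restriction to each $e\in E_i$ is a combination of the $\ell$ functions $w\mapsto g_{i,a}(w_i)$ with $a<\ell$. Then
\[
\dim V_i\le\sum_{e\in E_i}\min(\ell,|e|).
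\]
If $\alpha_i<\ell$, then $g_\alpha|_W\in V_i$, since the factors in the other coordinates are constant on each $e\in E_i$. The functions indexed by $\Delta(W)$ are linearly independent, so
\[
|\{\alpha\in\Delta(W):\alpha_i\ge\ell\}|\ \ge\ |W|-\dim V_i\ \ge\ \sum_{e\in E_i}(|e|-\ell)_+.
\]
Summing over $i$ gives
\begin{align}
\label{eq:count}
|W|\dens^\ell(W)\le\sum_{\alpha\in\Delta(W)}s_\ell(\alpha).
\end{align}
By (i), (ii) and Lemma~\ref{lem:down}, the right side is $|W|\dens^\ell(\Delta(W))$.
\end{proof}

\subsection{The Densest Downward-closed Class}

The next lemma takes the place of the symmetrization step in the binary proof of \cite{RBR09}.

\begin{lemma}
\label{lem:densest}
If $D\subseteq P_{n,k}(\bd)$ is non-empty and downward-closed, then $\dens^\ell(D)\le\dens^\ell(P_{n,k}(\bd))$ for every $\ell\ge1$.
\end{lemma}
\begin{proof}
We may assume that $\ell<k$. Call $(s_0(\alpha),\dots,s_k(\alpha))$ the \emph{type} of $\alpha$. The set $P_{n,k}(\bd)$ is downward-closed, and consists of all words whose type lies in
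\[
\mcL=\{s\in\mathbb Z^{k+1}: n=s_0\ge s_1\ge\dots\ge s_k=0,\ \ s_j\le d_j\text{ for }1\le j\le k\}.
\]
This set is closed under entrywise maximum and minimum, so it is a distributive lattice. The number of words of type $s$ is
\[
N(s)=\frac{n!}{\prod_{j=0}^{k-1}(s_j-s_{j+1})!}.
\]

We verify $N(s\vee t)N(s\wedge t)\ge N(s)N(t)$ one index $j$ at a time. If the pairs $(s_j,s_{j+1})$ and $(t_j,t_{j+1})$ are comparable, the same two factorials occur on both sides. Otherwise, we may assume that $s_j>t_j\ge t_{j+1}>s_{j+1}$. The differences for $s\vee t$ and $s\wedge t$ are then $s_j-t_{j+1}$ and $t_j-s_{j+1}$. They lie between $t_j-t_{j+1}$ and $s_j-s_{j+1}$, and they have the same sum as these two numbers. Log-convexity of the factorial gives
\[
(s_j-t_{j+1})!\,(t_j-s_{j+1})!\le(s_j-s_{j+1})!\,(t_j-t_{j+1})!,
\]
as required.

Let $f(s)$ be the fraction of the words of type $s$ that lie in $D$. We claim that $f$ is non-increasing. The word $\alpha^s$ defined by $\alpha^s_i=|\{1\le j\le k:s_j\ge i\}|$ has type $s$. If $\pi$ is a uniformly random permutation of the coordinates, then $\pi\alpha^s$ is a uniformly random word of type $s$. When $s\le t$, we have $\pi\alpha^s\le\pi\alpha^t$ entrywise. Since $D$ is downward-closed,
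\[
f(t)=\Pr[\pi\alpha^t\in D]\le\Pr[\pi\alpha^s\in D]=f(s).
\]

Now apply Lemma~\ref{lem:fkg} with $g(s)=s_\ell$. Together with Lemma~\ref{lem:down}, it gives
\[
\dens^\ell(D)=\frac{\sum_sN(s)f(s)s_\ell}{\sum_sN(s)f(s)}\le\frac{\sum_sN(s)s_\ell}{\sum_sN(s)}=\dens^\ell(P_{n,k}(\bd)).\qedhere
\]
\end{proof}

\subsection{Putting It Together}

\ThmMain*
\begin{proof}
By Lemma~\ref{lem:down}, the average in \eqref{eq:rho} equals $\dens^\ell(P_{n,k}(\bd))$. The set $P_{n,k}(\bd)$ is a downward-closed subset of $P_{n,k+1}(\bd)$, so Lemma~\ref{lem:densest} shows that this average is non-decreasing in $k$. It is at most $n$. Hence the limit exists, and
\[
\rho^\ell_\bd(n)=\sup_k\dens^\ell(P_{n,k}(\bd)).
\]

Let $S\in\mcX^n$, and let $W\subseteq\mcH|_S$ be finite and non-empty. After renaming labels, $W\subseteq[k]_0^n$ for some $k$. Take $\alpha\in\Delta(W)$ and $j\ge1$. By Lemma~\ref{lem:down} and Theorem~\ref{thm:shift}(iii), the set $\{i:\alpha_i\ge j\}$ is $j$-DS shattered by $W$, and so $s_j(\alpha)\le d_j$. Thus $\Delta(W)$ is a downward-closed subset of $P_{n,k}(\bd)$. Theorem~\ref{thm:shift}(iv) and Lemma~\ref{lem:densest} give
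\begin{align}
\label{eq:finite}
\dens^\ell(W)\le\dens^\ell(\Delta(W))\le\dens^\ell(P_{n,k}(\bd))\le\rho^\ell_\bd(n).
\end{align}
Taking the supremum over $S$ and $W$ proves the upper bound.

The restriction of $\mcP_\bd$ to any $n$ distinct points is $\bigcup_kP_{n,k}(\bd)$. A witness is finite, so it lies in one of these sets, and Lemma~\ref{lem:down} gives $\ds j(\mcP_\bd)\le d_j$. If $n\le d_j$, then the restriction contains $\{0,\dots,j\}^n$, because $\bd$ is non-increasing. The profile of $\mcP_\bd$ is therefore $\bd$. Finally, choosing $W=P_{n,k}(\bd)$ and letting $k$ grow shows that $\mu^\ell_{\mcP_\bd}(n)\ge\rho^\ell_\bd(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sauer}]
Write $p_m=|P_{m,k}(\bd)|$. A class $U$ on $m\ge1$ coordinates has $|U_{-i}|$ edges in direction $i$, where $U_{-i}=\{u_{-i}:u\in U\}$. Hence
\[
\dens^1(U)=m-\frac{\sum_i|U_{-i}|}{|U|},\qquad\dens^1(P_{m,k}(\bd))=m-\frac{mp_{m-1}}{p_m}.
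\]
For $U=W|_T$ with $|T|=m$, inequality \eqref{eq:finite} now reads
\[
\frac{|U|}{p_m}\le\frac1m\sum_{i\in T}\frac{|U_{-i}|}{p_{m-1}}.
\]
Averaging over $T$ gives $a_m/p_m\le a_{m-1}/p_{m-1}$. Since $a_0=p_0=1$, we get $|W|=a_n\le p_n$. If equality holds, then $a_m=p_m$ for all $m$. Every projection to $m$ coordinates has size at most $p_m$ by the bound just proved, so each has size exactly $p_m$.
\end{proof}

\begin{remark}[The Values in Table~\ref{tab:values}]
\label{rem:table}
In the first row, take $d_j=\infty$ for $j<\ell$, $d_j=d$ for $\ell\le j<k$, and $d_k=0$. A uniform word of $P_{n,k}(\bd)$ is a uniform word of $[k]_0^n$ conditioned on $s_\ell\le d$, which gives the entry. In the second row the conditioning is on $s_1\le d$, and the non-zero letters are uniform in $\{1,\dots,k-1\}$.

In the third row, the fraction of words with exactly $\ell$ non-zero letters tends to $1$ as $n\to\infty$. Subtracting $1$ from these letters gives a uniform classical parking function of length $\ell$, and there are $(\ell+1)^{\ell-1}$ of those \cite{Yan15}. The top letter occurs at most once. It occurs in $\ell\cdot\ell^{\ell-2}$ of them, since deleting it leaves an arbitrary parking function of length $\ell-1$. The ratio is $(1+1/\ell)^{1-\ell}$.
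\end{remark}

\section{Learning Results}
\label{sec:learning}

We use the usual passage from density to orientations \cite{HLW94,DS14,ADD24}, with a separate budget for each word. Appendix~\ref{sec:orient} contains the proof.

\begin{lemma}[Orientation with Budgets]
\label{lem:orient}
Let $W\subseteq\mcY^n$ and $b:W\to[0,\infty)$. Suppose that
\[
|U|\dens^\ell(U)\le\sum_{w\in U}b(w)\qquad\text{for every finite non-empty }U\subseteq W.
\]
Then there are numbers $q_{e,w}\in[0,1]$, indexed by the edges $e$ of $W$ and the words $w\in e$, such that
\[
\sum_{w\in e}q_{e,w}\le\ell\quad\text{for all }e,\qquad\sum_{e\ni w}(1-q_{e,w})\le b(w)\quad\text{for all }w.
\]
If $b$ is integer-valued, the numbers can be chosen in $\{0,1\}$.
\end{lemma}

These numbers define a learner. For each multiset of $n$ points, fix an ordering $S$ and a solution $q$ for $W=\mcH|_S$. Suppose we are given $n-1$ labeled points consistent with $\mcH$, and a test point. If the test point has been seen, return its label. Otherwise it occupies a unique position $i$ in $S$, and the known labels determine an edge $e$ in direction $i$. Place half-open intervals of lengths $q_{e,w}$ end to end in $[0,\ell)$; only countably many are non-empty. Draw $u$ uniformly from $[0,1)$, and output the labels $w_i$ whose intervals meet $\{u,u+1,\dots,u+\ell-1\}$. This is systematic sampling, which is also used in \cite{Pab26}.

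The list has at most $\ell$ labels, and contains $w_i$ with probability $q_{e,w}$. If the true labeling is $w$, the expected number of leave-one-out mistakes is therefore at most $b(w)$. The learner is symmetric in its training sample, and it is deterministic when $q$ is integral. By exchangeability, its expected error from $n-1$ i.i.d.\ examples is at most $\E[b(w)]/n$.

\subsection{Exact Transductive Error}

\begin{proof}[Proof of Corollary~\ref{cor:trans}]
By Theorem~\ref{thm:main}, Lemma~\ref{lem:orient} applies with the constant budget $\rho^\ell_\bd(n)$. This gives both upper bounds.

For the lower bound, take $n$ distinct points and a uniformly random labeling from $P_{n,k}(\bd)$. With position $i$ held out, all words on an edge $e$ in direction $i$ give the learner the same input. Any list misses at least $(|e|-\ell)_+$ of them. The average error is thus at least $\dens^\ell(P_{n,k}(\bd))/n$. Now let $k$ grow.
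\end{proof}

\begin{remark}[Ranking Losses]
\label{rem:rank}
Let $|\mcY|=k$ and $d_k=0$. Suppose that the learner ranks the labels, and pays $\lambda_\ell\ge0$ for each $\ell<k$ such that the true label is not among the first $\ell$. Over classes with profile at most $\bd$, the largest optimal transductive loss is exactly $\frac1n\sum_\ell\lambda_\ell\rho^\ell_\bd(n)$.

The lower bound holds because the prior in the proof above does not depend on $\ell$. For the upper bound, take any prior $\pi$ on $\mcH|_S$, and rank the words on each edge by decreasing mass. Let $U_t=\{w:\pi(w)>t\}$. The mass outside the first $\ell$ places, summed over all edges, is
\[
\int_0^\infty\sum_e(|e\cap U_t|-\ell)_+\,dt\le\rho^\ell_\bd(n)\int_0^\infty|U_t|\,dt=\rho^\ell_\bd(n).
\]
The minimax theorem for finite games then gives one randomized ranking rule that works for all targets.
\end{remark}

\subsection{Adapting to the Target}

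\ThmAdapt*
\begin{proof}
We start with (2). Fix $S\in\mcX^n$. For $w\in\bigcup_j\mcH_j|_S$, let
\[
b(w)=\min\{\ds\ell(\mcH_j):w\in\mcH_j|_S\}.
\]
Let $U$ be a finite non-empty subset of this union, with labels renamed so that $U\subseteq[k]_0^n$. For an integer $t\ge0$, put $U_t=\{w\in U:b(w)\le t\}$.

Suppose that $U_t$ is non-empty. It is finite and the classes are nested, so it lies in the restriction of a single $\mcH_j$ with $\ds\ell(\mcH_j)\le t$. By Theorem~\ref{thm:shift} and Lemma~\ref{lem:down}, the set $\Delta(U_t)$ consists of $|U_t|$ words of $\Delta(U)$, each with $s_\ell\le t$. Hence
\[
|\{\alpha\in\Delta(U):s_\ell(\alpha)>t\}|\le|U|-|U_t|=|\{w\in U:b(w)>t\}|.
\]
This also holds when $U_t$ is empty. Summing over $t\ge0$ and using \eqref{eq:count}, we obtain
\begin{align}
\label{eq:budget}
|U|\dens^\ell(U)\le\sum_{\alpha\in\Delta(U)}s_\ell(\alpha)\le\sum_{w\in U}b(w).
\end{align}
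Lemma~\ref{lem:orient} now gives a deterministic learner for $\bigcup_j\mcH_j$. On a sample consistent with $\mcH_j$, it makes at most $\ds\ell(\mcH_j)$ leave-one-out mistakes. Taking $n=m+1$ proves (2).

For (1), let $\mcH_j=\{w\in W:\ds\ell(w;W)\le j\}$, omitting the empty classes. A witness for $\mcH_j$ is also a witness for $W$, so $\ds\ell(\mcH_j)\le j$. Thus $b(w)\le\ds\ell(w;W)$, and \eqref{eq:budget} with $U=W$ completes the proof.
\end{proof}

\subsection{List Learning for Every Profile}

For the upper bound, we use the following conversion. It is proved in \cite[Section 5.1]{Pab26}, by combining \cite[Theorem 2.1]{ACSZ23} with a validation sample.

\begin{lemma}[\cite{ACSZ23,Pab26}]
\label{lem:conversion}
Suppose that a deterministic $\ell$-list learner is symmetric in its training sample, and makes at most $M$ leave-one-out mistakes on every sample consistent with $\mcH$. Then $\mcH$ has a randomized $\ell$-list learner with sample complexity $O((M+\log(2/\delta))/\eps)$, where the constant is absolute.
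\end{lemma}

\ThmPAC*
\begin{proof}
We treat the two directions in turn.

\paragraph{Upper Bound.} Let $W\subseteq\mcH|_S$ be finite and non-empty. The sequence $c_j=\dens^j(W)$ is convex and non-increasing, since this is true of each term $(|e|-j)_+$. It satisfies $0\le c_j\le d_j$ by Theorem~\ref{thm:main}. It is therefore admissible, and $\dens^\ell(W)\le\check d_\ell$. Apply Lemma~\ref{lem:orient} with the constant budget $\lceil\check d_\ell\rceil$, and then Lemma~\ref{lem:conversion}.

For the lower bound, fix a possibly randomized learner that succeeds on $\mcP_\bd$ with $m$ examples. Extend it arbitrarily to samples that are inconsistent with the class.

\paragraph{The Confidence Term.} Since $d_\ell\ge1$, the class contains every function that takes a value in $\{0,\dots,\ell\}$ at the point $1$ and is zero elsewhere. Choose one of these uniformly. Put mass $2\eps$ on the point $1$, and the remaining mass on the point $2$. If the sample omits the point $1$, the learner misses its label with probability at least $1/(\ell+1)\ge\sqrt\delta$. Hence
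\[
\delta\ge(1-2\eps)^m\sqrt\delta\ge e^{-4\eps m}\sqrt\delta,
\]
which gives $m\ge\log(1/\delta)/(8\eps)$. As $\delta\le1/8$, this proves the theorem when $\check d_\ell<288$.

\paragraph{The Dimension Term.} Assume that $\check d_\ell\ge288$. We first find $\sigma>0$ and an integer $K>\ell$ such that
\begin{align}
\label{eq:line}
d_j\ge\sigma(K-j)\ \text{ for all }j\ge1,\qquad\theta:=\sigma(K-\ell)\ge\check d_\ell/4.
\end{align}
Choose an admissible $c$ with $c_\ell\ge\check d_\ell/2$, and let $\kappa=c_\ell-c_{\ell+1}\in[0,c_\ell]$. By convexity, $d_j\ge c_j\ge c_\ell+\kappa(\ell-j)$ for all $j$. If $\kappa>0$, take $\sigma=\kappa$ and $K=\ell+\lfloor c_\ell/\kappa\rfloor$. If $\kappa=0$, take $\sigma=c_\ell/(2\ell)$ and $K=2\ell$. In both cases $\theta\ge c_\ell/2$, and \eqref{eq:line} holds.

Set $p=1-\ell/K\ge1/(\ell+1)$ and $N=\lfloor\sigma K/2\rfloor$. Since $\sigma Kp=\theta\ge72$,
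\[
Np\ge\theta/2-1\ge\max(35,\theta/4).
\]
Draw $\alpha$ uniformly from $[K]_0^N$, and extend it by zeros to a function on $\N$. Given $s_0(\alpha),\dots,s_j(\alpha)$, the count $s_{j+1}(\alpha)$ is binomial with parameters $s_j(\alpha)$ and $\frac{K-j-1}{K-j}$. Thus $s_j(\alpha)/(K-j)$, for $0\le j<K$, is a non-negative martingale. It starts at $N/K\le\sigma/2$. By Doob's maximal inequality, it stays below $\sigma$ with probability at least $1/2$. In view of \eqref{eq:line},
\begin{align}
\label{eq:half}
\Pr[\alpha\in\mcP_\bd]\ge1/2.
\end{align}

Let $\eta=8\eps/p\le1$. Spread mass $\eta$ uniformly over $[N]$, put the remaining mass on $N+1$, and label the points by $\alpha$. Suppose that $m\le N/(16\eta)$. By Markov's inequality, with probability at least $7/8$ the sample omits at least $N/2$ points of $[N]$.

Condition on such a sample and on the learner's randomness. The omitted labels remain independent and uniform, and each is missed with probability at least $p$. By a Chernoff bound, at least $Np/4$ of them are missed, except with probability $e^{-Np/16}<1/8$. So with probability at least $3/4$, the error is at least $\eta p/4=2\eps$.

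By \eqref{eq:half}, this event and the event $\alpha\in\mcP_\bd$ occur together with probability at least $1/4$. Some fixed target in $\mcP_\bd$ therefore causes failure with probability at least $1/4>\delta$, a contradiction. We conclude that
\[
m>\frac{N}{16\eta}=\frac{Np}{128\eps}\ge\frac{\check d_\ell}{2048\,\eps}.\qedhere
\]
\end{proof}

\section{Concluding Thoughts}

The failure of ordinary shifting has been a main obstacle to carrying binary arguments over to the DS dimension \cite{BCD22,Pab26}. Theorem~\ref{thm:shift} shows that the downward-closed class those arguments require always exists. Our construction is algebraic, so the question in \cite{HMMS26} about a combinatorial proof remains open. A combinatorial construction of any map with properties (i)--(iv) would answer it.

Our results are exact for the density and for transductive error, in the worst case over a profile. For i.i.d.\ data, the lower bound of Theorem~\ref{thm:pac} matches only up to absolute constants. We do not know the exact leading constant of the expected i.i.d.\ error for a general profile.

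\appendix

\section{Orientations and Infinite Label Spaces}
\label{sec:orient}

\begin{proof}[Proof of Lemma~\ref{lem:orient}]
Suppose first that $W$ is finite, and put $r(w)=(n-b(w))_+$. Form a network with an arc of capacity $r(w)$ from the source to each word $w$, an arc of capacity $1$ from $w$ to each edge $e\ni w$, and an arc of capacity $\ell$ from each edge to the sink.

Consider a cut, and let $U$ be the set of words on its source side. Its capacity is at least
\[
\sum_{w\notin U}r(w)+\sum_e\min(\ell,|e\cap U|).
\]
Let $U'=\{w\in U:r(w)>0\}$. The edges of $U'$ are the non-empty sets $e\cap U'$, so the hypothesis gives
\[
\sum_e\min(\ell,|e\cap U|)\ge\sum_e\min(\ell,|e\cap U'|)=n|U'|-\sum_e(|e\cap U'|-\ell)_+\ge\sum_{w\in U}r(w).
\]
Every cut thus has capacity at least $\sum_{w\in W}r(w)$. By the max-flow min-cut theorem, some flow saturates all arcs leaving the source. Let $q_{e,w}$ be its value on the arc from $w$ to $e$. These numbers satisfy both conditions. If $b$ is integer-valued, the flow can be chosen integral.

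Now let $W$ be arbitrary. The space of all choices of $q$ is a product of copies of $[0,1]$, or of $\{0,1\}$ in the integral case, and is compact by Tychonoff's theorem. Impose the budget condition for each word. Also impose $\sum_{w\in A}q_{e,w}\le\ell$ for each edge $e$ and each finite $A\subseteq e$. Each of these conditions involves finitely many variables, and defines a closed set.

Any finite collection of the conditions mentions only the words in some finite $U\subseteq W$. It is satisfied by a solution for $U$, extended by zeros. By compactness, some $q$ satisfies all of the conditions.
\end{proof}

\end{document}
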